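# Slicing Accelerates Parameter-Free Frank Wolfe on Degenerate Active Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** ExtraFW is a parameter-free Frank Wolfe (FW) method with rate $\mathcal O(1/k^2)$ on active norm balls, provided that the optimal gradient exposes a single point. This work removes that proviso and reduces the dependence on the accuracy from polynomial to polylogarithmic. We assume only that the objective grows quadratically, with condition number $\kappa$, away from an unknown affine subspace of dimension $m$. On $\ell_2$, $\ell_1$, $n$-support and nuclear norm balls, an active constraint supplies such a subspace. The proposed method, SliceFW, uses only gradients and linear minimizations, and finds an $\epsilon$-solution with $\tilde{\mathcal O}((m+1)\sqrt\kappa)$ gradients in any dimension. On the balls above, its number of FW subproblems is also dimension free and polylogarithmic in $1/\epsilon$. A lower bound of $\Omega((m+1)\sqrt\kappa\ln\frac1\epsilon)$ shows that, under the growth assumption, the gradient count is optimal up to logarithms among deterministic methods, even those that use projections and function values.

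## 1 Introduction

We study the oracle complexity of

$$\min_{x\in\mathcal X}f(x),\tag{1}$$

where $f$ is convex and $L$-smooth, and $\mathcal X\subset\mathbb R^d$ is a compact convex set of diameter $D$. Let $x^*$ be a solution, $f^*=f(x^*)$ and $g^*=\nabla f(x^*)$. FW methods [1, 2] access $\mathcal X$ through linear minimization, which suits sets whose projections are costly.

Our starting point is the acceleration theorem of Li, Wang, Giannakis and Zhao [3]. On an $\ell_2$ ball with $G=\|g^*\|>0$, their method ExtraFW has error $\mathcal O(TLD^2/k^2)$, where $T=\mathcal O(\kappa^2)$ and $\kappa\asymp1+LD/G$. The result extends to $\ell_1$ and $n$-support balls under what they call strict complementarity. In all three cases $\langle g^*,\cdot\rangle$ must have a unique minimizer over $\mathcal X$. On the $\ell_1$ ball, for instance, this forces $x^*$ to have one nonzero entry. We call an active constraint *degenerate* when this uniqueness fails.

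*Parameter-dependent methods with faster rates.* FW with short steps or line search converges linearly when $g^*$ exposes a single point with quadratic growth [4, 5, 6]. Restarted accelerated methods need $\mathcal O(\sqrt\kappa\ln\frac1\epsilon)$ gradients under quadratic growth of $f$ [7]. Without such growth, conditional gradient sliding needs $\mathcal O(\sqrt{LD^2/\epsilon})$ gradients [8]. Garber [9] keeps this gradient count and uses complementarity, including the degenerate case, to reduce the work over $\mathcal X$. The linear rates for higher-rank matrix solutions in [10, 11] assume quadratic growth of $f$. Cutting-plane methods need no growth, but their cost increases with $d$ [12].

*Parameter-free methods.* Log-adaptive open-loop steps give arbitrarily fast polynomial rates on strongly convex sets with nonvanishing gradients [13]. Auto-conditioned FW converges linearly there [14], and adaptive sliding dispenses with knowledge of $L$ [15]. These results do not give fast rates for a merely convex objective with a degenerate constraint.

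Two further works are close to ours. Gladin, Alkousa and Gasnikov [16] nest an accelerated method inside a cutting-plane method. They obtain $\tilde{\mathcal O}(m\sqrt\kappa)$ gradients when the variables are split *in advance* into $m$ arbitrary ones and a strongly convex block. For quadratics, conjugate gradients pay a similar price for $m$ small eigenvalues [17]. In our setting $f$ is not quadratic, no block need be strongly convex, and the splitting is unknown.

With $\Lambda=\ln((m+1)\kappa LD^2/\epsilon)$, our contributions are the following.

- SliceFW finds an $\epsilon$-solution with $\mathcal O((m+1)\sqrt\kappa\,\Lambda^2\ln^22\kappa)$ gradients, without knowing any problem parameter. To our knowledge, the best earlier dimension-free bound under the same assumption is $\mathcal O(\sqrt{LD^2/\epsilon})$.
- On active $\ell_2$, $\ell_1$, $n$-support and nuclear norm balls, degenerate or not, the number of FW subproblems is polynomial in $m$, $\kappa$ and $\Lambda$. The error thus decays faster than every power of the total number of oracle calls.
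- In the settings of [3] we have $m=0$. On the $\ell_2$ ball, the gradient count falls from $\mathcal O(\kappa\sqrt{LD^2/\epsilon})$ to $\mathcal O(\sqrt\kappa\,\Lambda\ln^22\kappa)$.
- Every deterministic first-order method needs $\Omega((m+1)\sqrt\kappa\,\Lambda)$ gradients under our growth assumption. The costs of dimension and conditioning therefore multiply.

**Notation.** Norms are Euclidean, and $P_U$ is the orthogonal projector onto $U$. The letter $C$ denotes a sufficiently large absolute constant. An $\epsilon$-solution is a point $x\in\mathcal X$ with $f(x)-f^*\le\epsilon$. We take $0<\epsilon\le LD^2/2$ and write $\Delta(x)=\langle g^*,x-x^*\rangle$.

## 2 Preliminaries

The first three assumptions are in force throughout.

**Assumption 1.** (Smoothness.) The gradient of $f:\mathbb R^d\to\mathbb R$ is $L$-Lipschitz.

**Assumption 2.** (Convexity.) The function $f$ is convex.

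**Assumption 3.** (Constraint set.) The set $\mathcal X$ is convex and compact, with diameter $D$.

They give the standard inequalities

$$0\le\Delta(x)\le f(x)-f^*,\qquad\|\nabla f(x)-g^*\|^2\le2L(f(x)-f^*),\qquad x\in\mathcal X.\tag{2}$$

Fast rates require an affine subspace $\mathcal A$ of dimension $m$ and a constant $\mu\in(0,L]$, neither of which is known to the algorithm. Let $V$ be the direction space of $\mathcal A$, and let $\kappa=L/\mu$.

**Assumption 4.** (Partial growth.) For all $x\in\mathcal X$, $f(x)-f^*\ge\mu\operatorname{dist}(x,\mathcal A)^2$.

**Assumption 5.** (Growth due to the constraint.) For all $x\in\mathcal X$, $\Delta(x)\ge\mu\operatorname{dist}(x,\mathcal A)^2$.

By (2), Assumption 5 implies Assumption 4. Both allow $f$ to be arbitrarily flat along $\mathcal A$.

**Definition 1.** (Oracles.) The first-order oracle (FO) maps $x\in\mathcal X$ to $\nabla f(x)$. The linear minimization oracle (LMO) maps $g$ to a minimizer of $\langle g,\cdot\rangle$ over $\mathcal X$.

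As in [3], a method is *parameter-free* if it uses these two oracles and nothing else. In particular, it sees no function values.

**Definition 2.** (Certificate.) A certificate is a pair $(x,c)$, with $x\in\mathcal X$ and $c$ affine, such that $f(u)-f(x)\ge c(u)$ for all $u\in\mathcal X$.

By convexity of $f$, a convex combination of certificates is a certificate.

**Center of gravity recap.** We use two classical facts [12, Section 2.1].

- (CG1) A convex subset of a convex body that misses the centroid has at most $1-1/e$ of the volume.
- (CG2) Run $s$ steps of the center of gravity method on a concave function over a $k$-dimensional convex body. The best value found is within $(1-1/e)^{s/k}$ times the function's oscillation of the maximum.

We also use a counting fact, which follows from $\sum_i\|P_Ve_i\|^2\le m$:

$$\text{an orthonormal family with }\operatorname{dist}(e_i,V)\le\tfrac23\text{ has at most }2m\text{ members.}\tag{3}$$

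## 3 SliceFW

### 3.1 Algorithm Design

SliceFW runs a cutting-plane method in a few coordinates $W^\top x$, where $W$ has orthonormal columns. To produce a cut at $\xi$, it tries to show that the slice $\{z:W^\top z=\xi\}$ contains no sufficiently good point. If the attempt fails, it reveals a new direction near $V$, which is appended to $W$. A constant angle to $V$ is enough, so $\mathcal A$ never has to be learned accurately.

The subroutines share five variables:

- an incumbent $\bar x\in\mathcal X$;
- a level $t$ with $f(\bar x)-f^*\le4t$;
- a smoothness estimate $\beta$;
- an LMO budget $J$;
- a block length $N\ge256$, which is eliminated at the end of this subsection.

**Quadratic subproblems.** Let $\psi(u)=\langle g,u\rangle+\frac\gamma2\|u-w\|^2$. Every vector $h$ gives a lower bound

$$\underline\psi(h)=\min_{u\in\mathcal X}\{\langle g,u\rangle-\langle h,u-w\rangle\}-\frac{\|h\|^2}{2\gamma}\le\min_{\mathcal X}\psi .$$

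The *gap* of a pair $(x,h)$ is $\psi(x)-\underline\psi(h)$. Algorithm 1 makes this gap small with $\mathcal O(J^3)$ LMO calls and no FO call.

> **Algorithm 1: Solve$(\psi)$.** Set $x=\mathrm{LMO}(\nabla\psi(\bar x))$ and $U=\{0\}$. Repeat $J$ times:
>
> 1. Use the LMO to find the smallest box containing $P_U(\mathcal X-x)$, in an orthonormal basis of $U$. On this box, run $2J^2$ center of gravity steps for
> $$\varphi(\omega)=\min_{u\in\mathcal X}\langle\nabla\psi(x)+\gamma\omega,u-x\rangle-\tfrac\gamma2\|\omega\|^2.$$
> With $\omega$ the best point found, record the pair $(x,-\gamma(x-w+\omega))$.
> 2. Let $v$ minimize $\langle\nabla\psi(x),u-x\rangle+\frac\gamma2\|P_U(u-x)\|^2$ over the convex hull of $x$ and the LMO answers of step 1.
> 3. Add $v-x$ to the span $U$, and replace $x$ by the minimizer of $\psi$ on $[x,v]$.
>
> Return the recorded pair with the smallest gap.

**Prediction and correction.** Algorithm 2 approximates a proximal step from a point $y\in\mathbb R^d$. It is accelerated dual averaging [18], with subproblems handled by the LMO as in [8]. It takes a prediction and a correction gradient per step, as in [3]. Here the correction gradient replaces function values. Let $A_k=k(k+1)/2$ and $\delta_k=2/(k+1)$.

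> **Algorithm 2: Block$(y)$.**
>
> 1. Set $\lambda=512\beta/A_N$, $q(u)=\frac\lambda2\|u-y\|^2$, $g_0=0$ and $\ell_0\equiv0$.
> 2. Call Solve on $\langle\nabla f(\bar x),u\rangle+\frac{2^i\beta}2\|u-y\|^2$ for $i=0,\dots,J$. Among $\bar x$ and the returned points, let $x_0=v_0$ be the closest to $y$.
> 3. For $k=1,\dots,N$:
>    - set $y_k=(1-\delta_k)x_{k-1}+\delta_kv_{k-1}$ and $g_k=(1-\delta_k)g_{k-1}+\delta_k\nabla f(y_k)$;
>    - let $v_k$ be the point returned by Solve on $\langle g_k,u\rangle+q(u)+\frac\beta{2A_k}\|u-v_0\|^2$;
>    - set $x_k=(1-\delta_k)x_{k-1}+\delta_kv_k$ and $B_k=\langle\nabla f(x_k)-\nabla f(y_k),x_k-y_k\rangle$;
>    - if $B_k>\frac\beta8\|x_k-y_k\|^2$, double $\beta$ and go to step 1;
>    - set $\ell_k(u)=(1-\delta_k)\ell_{k-1}(u)+\delta_k\langle\nabla f(y_k),u-v_k\rangle-B_k$.
> 4. Let $h$ be the dual vector returned by Solve on $\langle g_N,u\rangle+2q(u)$. Return $x^+=x_N$ and
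> $$c(u)=\langle h,u-y\rangle+\min_{v\in\mathcal X}\{\ell_N(v)-\langle h,v-y\rangle\},\qquad Q=\frac{\|h\|^2}{4\lambda}+q(x^+).$$

**Cuts with a margin.** An inexact proximal step yields a separating halfspace [19]. To separate a point $z$, we take the step from the midpoint of $z$ and $\bar x$. This makes the depth of the cut an upper bound, up to a constant, on the distance from $z$ to $\mathcal A$.

> **Algorithm 3: Query$(z)$.**
>
> 1. Set $y=(z+\bar x)/2$, obtain $(x^+,c,Q)$ from Block$(y)$, and set $S=8t-c(\bar x)+Q$.
> 2. If $c(y)<Q-S/32$, double $J$ and go to step 1.
> 3. If $c(\bar x)\ge t/4$, set $\bar x=x^+$ and go to step 1.
> 4. Return the certificate $(x^+,c)$ and the scale $b=\sqrt{S/\lambda}$.

**Slicing.** Let $\mathcal B$ be the smallest coordinate box containing $W^\top\mathcal X$, which costs two LMO calls per column. Volumes are taken in the affine hull of $\mathcal B$, and a single point has volume one. The algorithm stores pairs $(\tilde x_j,\hat c_j)$ with $\hat c_j$ affine on $\mathcal B$. A stored function ignores coordinates that are added later.

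Inside a slice, a fixed anchor is projected onto accumulated cuts, as in Haugazeau's method [20] and level methods [21]. Primal points are recovered from dual weights as in [22].

> **Algorithm 4: SliceFW.** Given $x_{\rm in}\in\mathcal X$, set $\bar x=\mathrm{LMO}(\nabla f(x_{\rm in}))$ and $t=\frac14\max_{u\in\mathcal X}\langle\nabla f(\bar x),\bar x-u\rangle$. Unless $4t\le\epsilon$, set $\beta=\|\nabla f(\bar x)-\nabla f(x_{\rm in})\|/\|\bar x-x_{\rm in}\|$. Set $J=1$ and let $W$ be empty. While $4t>\epsilon$:
>
> 1. If a convex combination of the stored $\hat c_j$ exceeds $-2t$ on all of $\mathcal B$, let $\bar x$ be the same combination of the $\tilde x_j$, halve $t$, and start the next pass.
> 2. Otherwise let $\xi$ be the centroid of $\mathcal K=\{\xi'\in\mathcal B:\hat c_j(\xi')\le-t\ \forall j\}$. Let $\pi$ be the projection onto the slice $\{z:W^\top z=\xi\}$, and set $z=\pi(\bar x)$. Repeat the following steps, which form a *run*.
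>    - (a) Call Query$(z)$, obtaining a certificate and a scale $b$.
>    - (b) If the run has an anchor $a$ with $\|z-a\|\ge9(b+b_a)$, append $(z-a)/\|z-a\|$ to $W$ and end the run.
>    - (c) If the run has no anchor, or if $b<b_a/2$, set $(a,b_a)=(z,b)$ and start an empty list.
>    - (d) Add the certificate to the list. Let $z$ be the projection of $a$ onto the part of the slice where every listed $c$ is at most $-t$. Let $(\tilde x,\tilde c)$ be the combination of the list given by the normalized Lagrange multipliers. If that part is empty, use Farkas' lemma to choose a combination with $\tilde c>-t$ on the slice.
>    - (e) With one LMO call, form $\hat c(\xi')=\min_{u\in\mathcal X}\tilde c(W\xi'+(I-WW^\top)u)$. If $\hat c(\xi)>-t$, store $(\tilde x,\hat c)$ and end the run.
>
> Return $\bar x$.

**Removing the last parameter.** We run a geometric grid of guesses, a device familiar from restart schemes [7]. Copy $i=1,2,\dots$ uses $N=2^{7+i}$. At time $\tau=1,2,\dots$, copy $i$ is advanced to $\lfloor\tau/i^2\rfloor$ FO calls, provided that this number is at least its $N$. The first copy to finish supplies the output. We call this scheme *parameter-free SliceFW*. It uses $\epsilon$ only to stop.

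### 3.2 Convergence of SliceFW

We analyze the four algorithms in order. Proofs are in Appendix A.

**Lemma 1.** Let $\eta>0$, and let $v^*$ minimize $\psi$ over $\mathcal X$. Solve returns a gap of at most $\eta$ in each of the following cases.

1. $J\ge C(1+\gamma D^2/\eta)\ln(2+\gamma D^2/\eta)$.
2. Assumption 5 holds, $\gamma\le32L$, some $\rho\ge0$ satisfies $\|\nabla\psi(v^*)-g^*\|\le L\rho$ and $\Delta(v^*)\le L\rho^2$, and
$$J\ge2m+C\kappa^2(1+\gamma\rho^2/\eta)\ln(2+\gamma D^2/\eta).$$

Initially $\beta\le L$, and $\beta$ is doubled only when $\beta<8L$. Hence

$$\beta\le16L,\qquad\lambda\le2^{14}L/N^2\le L/4.\tag{4}$$

**Lemma 2.** Block returns a certificate $(x^+,c)$. Let $H>0$ be an upper bound on both $f(\bar x)-f^*$ and $\min_{\mathcal X}(f+q)-f^*$, and put $Z=2+NLD^2/H$. Suppose that either $J\ge CZ\ln Z$, or Assumption 5 holds and $J\ge2m+C\kappa^2N\ln Z$. Suppose also that $J\ge\log_2(32L/\beta)$ or $y=\bar x$. Then $c(y)\ge Q-H/32$.

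The next lemma links the depth of a cut with the unknown subspace.

**Lemma 3.** Suppose $f(\bar x)-f^*\le4t$. Then $S\ge4t$, and $H=S$ is admissible in Lemma 2. When Query returns:

1. every point of $\{c\le-t\}$ is at distance at least $b/12$ from $z$;
2. $b\ge4\sqrt{t/L}$ and $\|\nabla c\|\le L\|z-\bar x\|+2\sqrt{Lt}$;
3. if Assumption 4 holds and $N\ge256\sqrt\kappa$, then $\operatorname{dist}(z,\mathcal A)\le6b$.

**Lemma 4.** Each run makes $\mathcal O(\ln(LD^2/\epsilon))$ queries. If $W$ has $k$ columns, every stored $\hat c_j$ is at most $C(k+1)LD^2$ on $\mathcal B$.

A volume argument now gives convergence without any growth assumption.

**Theorem 1.** For every $N\ge256$, Algorithm 4 returns an $\epsilon$-solution. If $k\le d$ is the final number of columns of $W$, the number of FO calls is

$$\mathcal O\Big((k+1)N\ln^2\frac{(k+1)NLD^2}\epsilon\Big).$$

### 3.3 Acceleration of SliceFW

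Under partial growth, $W$ stays small. This gives the main result, which is proved in Appendix B.

**Theorem 2.** Suppose Assumptions 1–4 hold, and let $\Lambda=\ln((m+1)\kappa LD^2/\epsilon)$.

1. With $256\sqrt\kappa\le N<512\sqrt\kappa$, Algorithm 4 makes $\mathcal O((m+1)\sqrt\kappa\,\Lambda^2)$ FO calls. Parameter-free SliceFW returns an $\epsilon$-solution after
$$\mathcal O\big((m+1)\sqrt\kappa\,\Lambda^2\ln^22\kappa\big)\ \text{ FO calls}.$$
2. If Assumption 5 holds, the number of LMO calls is bounded by a fixed polynomial in $m$, $\kappa$ and $\Lambda$.
3. If Assumption 5 holds with $m=0$, add the restart copies of Appendix B to the schedule. The number of FO calls then falls to $\mathcal O(\sqrt\kappa\,\Lambda\ln^22\kappa)$. Adding these copies preserves claims 1 and 2 for every $m$.

No bound depends on $d$. The parameter-free bounds hold simultaneously for all admissible pairs $(\mathcal A,\mu)$.

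We next exhibit such pairs for balls of radius $R$, assuming only that $g^*\ne0$. Appendix C verifies Assumption 5 in each case. If a listed $\mu$ exceeds $L$, replace it by $L$.

**$\ell_2$ norm ball constraint.** Here $m=0$ and $\mu=G/(4R)$. This is the setting of [3, Theorem 2], and claim 3 applies.

**$\ell_1$ norm ball constraint.** Suppose $r$ entries of $g^*$ have maximal magnitude. Let $\zeta$ be the gap to the next magnitude, which is taken to be zero if $r=d$. Then $m=r-1$ and $\mu=\zeta/(4R)$. The result of [3] covers $r=1$.

**$n$-support norm ball constraint.** Let $\mathcal X=\operatorname{conv}\{v:\|v\|_0\le n,\ \|v\|\le R\}$ and $G_n=\max_{|I|=n}\|g_I^*\|$. Call $I$ *tight* if it attains this maximum. Put $\zeta=G_n-\max\{\|g^*_I\|:|I|=n,\ I\text{ not tight}\}$, with $\max\emptyset=0$.

Then $\mu=\zeta/(4R)$, and $m$ is at most the number of entries tied with the $n$th largest magnitude. The condition in [3] makes the tight set unique, so that $m=0$.

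**Nuclear norm ball constraint.** Let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of $g^*$, padded with zeros. For every $r$ with $\zeta=\sigma_1-\sigma_{r+1}>0$, one may take $m=r^2$ and $\mu=\zeta/(2R)$. The solution need not be unique or have rank $r$.

## 4 A Lower Bound

The factor $(m+1)\sqrt\kappa$ in Theorem 2 cannot be reduced. In particular, it cannot be replaced by $m+\sqrt\kappa$. The proof is in Appendix D.

**Theorem 3.** There is an absolute constant $c_0>0$ with the following property. Let $m\ge0$, $\kappa\ge4$, $L,D>0$ and $\epsilon\le c_0LD^2/((m+1)^8\kappa^2)$. Consider a deterministic method that knows $\mathcal X$ and may evaluate $f$ and $\nabla f$ anywhere.

There is an instance satisfying Assumptions 1–4, with $\mathcal X$ an $\ell_2$ ball, on which the method needs at least

$$c_0(m+1)\sqrt\kappa\,\ln(LD^2/\epsilon)$$

evaluations to return an $\epsilon$-solution. For $m=0$, the constraint can be chosen active with $LD/G=\kappa$.

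## 5 Conclusions

An active norm ball constraint permits a dimension-free, polylogarithmic oracle complexity without strict complementarity and without problem parameters. Under partial growth, the deterministic gradient complexity is $(m+1)\sqrt\kappa$ up to logarithms.

Several gaps remain.

- The upper and lower bounds differ by a factor $\Lambda$, which claim 3 removes when $m=0$ under Assumption 5. The parameter-free schedule costs a further $\ln^22\kappa$.
- For $m\ge1$, the lower bound concerns Assumption 4. Fewer gradients may suffice under Assumption 5.
- The polynomial bounding the LMO calls has high degree. When $m=0$, short-step FW has a better LMO bound than ours.
- Our results count oracle calls only. Centroids and the small auxiliary programs are assumed to be computed exactly, and we make no claim about practical speed.

## A Proofs for Section 3.2

### A.1 Proof of Lemma 1

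Fix a round. Let $E=\psi(x)-\psi(v^*)$, and let $-\Gamma\le0$ be the optimal value in step 2. Expanding $\underline\psi$ shows that the recorded gap equals $-\varphi(\omega)$.

Define $\varphi_P$ like $\varphi$, with $\mathcal X$ replaced by the convex hull $P$ of step 2. The values and supergradients observed in step 1 are also valid for $\varphi_P$. By duality, $\varphi_P$ has maximum $-\Gamma$, attained at the point $P_U(v-x)$ of the box. Each supergradient of $\varphi_P$ on the box is $\gamma$ times a difference of two points of the box, so its oscillation is at most $\gamma JD^2$. By (CG2),

$$E\le-\varphi(\omega)\le\Gamma+\gamma J2^{-J}D^2.$$

In both cases of the lemma, the last term is at most $\eta/2$. Suppose every recorded gap exceeds $\eta$. With $s=v-x$, we then have

$$\sigma:=-\langle\nabla\psi(x),s\rangle=\Gamma+\tfrac\gamma2\|P_Us\|^2\ge\tfrac12\max\{E,\eta\}.$$

If $\gamma\|s\|^2\le M\sigma$ for some $M\ge1$, the line search lowers $E$ by at least $\sigma/(2M)\ge\max\{E,\eta\}/(4M)$. Initially $E\le\gamma D^2/2$, and $E$ never increases. Hence at most $\mathcal O(M\ln(2+\gamma D^2/\eta))$ rounds satisfy $\gamma\|s\|^2\le M\sigma$.

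In case 1, every round satisfies this inequality with $M=1+2\gamma D^2/\eta$, which contradicts the choice of $J$. In case 2 there are three kinds of rounds.

*First kind: $\|P_Us\|>\|s\|/4$.* Then $\gamma\|s\|^2\le32\sigma$.

*Second kind: $\operatorname{dist}(s,V)>\|s\|/4$.* Put $\rho'=\rho+\sqrt{2E/\gamma}$. Since $\|x-v^*\|\le\sqrt{2E/\gamma}$ and $\langle\nabla\psi(v^*),x-v^*\rangle\le E$,

$$\|\nabla\psi(x)-g^*\|\le32L\rho',\qquad\Delta(x)\le L\rho^2+L\rho\rho'+E\le18L\rho'^2.$$

Also $\Delta(v)\le\Delta(x)+32L\rho'\|s\|$, because $\sigma\ge0$. Assumption 5 gives

$$\mu\|s\|^2/16\le2\Delta(x)+2\Delta(v)\le72L\rho'^2+64L\rho'\|s\|.$$

Thus $\|s\|=\mathcal O(\kappa\rho')$, and so $\gamma\|s\|^2=\mathcal O(\kappa^2(1+\gamma\rho^2/\eta))\,\sigma$.

*Third kind: neither inequality holds.* The vector $s-P_Us$ has norm at least $3\|s\|/4$, and its distance from $V$ is at most $\|s\|/2$. These vectors are mutually orthogonal across rounds. By (3), there are at most $2m$ such rounds.

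The three counts together contradict the choice of $J$. ∎

### A.2 Proof of Lemma 2

All gradients are evaluated in $\mathcal X$. Convexity at $x_k$ and at $y_k$ gives, for every $w$,

$$f(w)-f(x_k)\ge\langle\nabla f(y_k),w-x_k\rangle-B_k.$$

Apply this with $w=x_{k-1}$ and $w=u$, using weights $1-\delta_k$ and $\delta_k$. Since $\delta_1=1$, induction shows that $(x_k,\ell_k)$ is a certificate for $k\ge1$. As $c\le\ell_N$ on $\mathcal X$, so is $(x^+,c)$.

Now consider the completed pass through the block. Let $p$ minimize $f+q$ over $\mathcal X$, and put $r^2=2H/\lambda$ and $\theta=2^{-15}/N$. By (2) and (4),

$$\|p-y\|\le r,\qquad\Delta(p)\le H\le Lr^2/8,\qquad\|\nabla f(p)-g^*\|,\ \|\nabla f(\bar x)-g^*\|\le Lr/2.$$

**Claim.** Let $R\ge r$. Suppose a subproblem has $\gamma\le32L$, $\|g-g^*\|\le2LR$, $\|w-p\|\le3R$ and $\|v^*-p\|\le3R$. Then Solve returns a gap of at most $\theta\gamma R^2$.

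Indeed, $\|\nabla\psi(v^*)-g^*\|\le194LR$. Optimality of $v^*$ then gives $\Delta(v^*)\le\Delta(p)+582LR^2$. Apply Lemma 1 with $\rho=194R$ and $\eta=\theta\gamma R^2$. Here $\gamma\rho^2/\eta=\mathcal O(N)$ and $\gamma D^2/\eta=\mathcal O(Z)$, which proves the claim.

**The starting point.** We show that $\|v_0-y\|\le2r$. This is immediate if $y=\bar x$. Otherwise one subproblem of step 2 has $\gamma\in[16L,32L]$. Write $\|v^*-y\|=\alpha r$ for its minimizer. Comparing $v^*$ with $p$ gives

$$\tfrac\gamma2r^2(\alpha^2-1)\le\langle\nabla f(\bar x),p-v^*\rangle\le\tfrac18Lr^2+\tfrac12Lr^2(\alpha+1),$$

so $\alpha\le1.1$. By the claim with $R=r$, the returned point is within $\sqrt{2\theta}\,r$ of $v^*$. Hence $\|v_0-y\|\le2r$ and $\|v_0-p\|\le3r$.

**The main loop.** Define

$$\Psi_k(u)=A_k\big[\ell_k(u)+q(u)-q(x_k)\big]+\tfrac\beta2\|u-v_0\|^2.$$

Let $v_k^*$ and $\Psi_k^*$ be its minimizer and minimum over $\mathcal X$. Then $v_0^*=v_0$ and $\Psi_0^*=0$. For $k\ge1$, $\Psi_k/A_k$ is the $k$th subproblem up to a constant.

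Let $R$ be the largest of $r$, the $\|v_k-p\|$ and the $\|v_k^*-p\|$. Each $y_k$ is a convex combination of the $v_j$, so $\|g_k-g^*\|\le2LR$. The center $w$ of each subproblem lies on $[y,v_0]$. Since $A_k\lambda+\beta\le513\beta$, the claim gives

$$\Psi_k(v_k)-\Psi_k^*\le\eta:=513\,\theta\beta R^2,\qquad\|v_k-v_k^*\|^2\le2\eta/\beta.$$

Convexity of $q$ gives $\Psi_k(v_k)\ge\Psi_{k-1}(v_k)-A_kB_k$. The test on $B_k$, together with $A_k\delta_k^2\le2$, gives

$$A_kB_k\le\tfrac\beta4\|v_k-v_{k-1}\|^2\le\tfrac\beta2\|v_k-v_{k-1}^*\|^2+\eta.$$

By strong convexity of $\Psi_{k-1}$, it follows that $\Psi_k^*\ge\Psi_{k-1}^*-2\eta$. Hence $\Psi_k^*\ge-2N\eta$ for all $k$.

On the other hand, $\ell_k(p)\le f(p)-f(x_k)$ for $k\ge1$, so the definition of $p$ gives $\Psi_k(p)\le\frac92\beta r^2$. Thus $\|v_k^*-p\|^2\le9r^2+4N\eta/\beta$, and

$$R^2\le18r^2+12N\eta/\beta\le18r^2+0.19R^2.$$

Therefore $R^2\le23r^2$, which gives $2N\eta/A_N\le H/128$. Moreover, $\frac\beta{2A_N}\|u-v_0\|^2\le q(u)+H/64$. The inequality $\Psi_N^*\ge-2N\eta$ now yields

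$$\ell_N(u)+2q(u)\ge q(x_N)-3H/128\qquad\text{for all }u\in\mathcal X.\tag{5}$$

**The last subproblem.** We have $\ell_N(p)+2q(p)\le q(x_N)+H$. By (5) and strong convexity, the minimizer of $\ell_N+2q$ is within $r$ of $p$. The claim therefore bounds the gap by $2\theta\lambda R^2\le H/128$. Combining this with (5),

$$c(y)-\frac{\|h\|^2}{4\lambda}\ge q(x_N)-\frac H{32}.\qquad∎$$

### A.3 Proof of Lemma 3

Since $-c(\bar x)\ge f(x^+)-f(\bar x)$,

$$S\ge4t+f(x^+)-f^*+Q.\tag{6}$$

This proves the opening assertions.

On return, $\alpha:=t/4-c(\bar x)$ is positive and $S=\frac{31}4t+\alpha+Q$. Using $c(z)=2c(y)-c(\bar x)$,

$$s:=c(z)+t\ge2Q+\alpha+\tfrac34t-\frac S{16}\ge\max\Big\{\frac S{32},\ \frac{\|h\|^2}{4\lambda}\Big\}.$$

Hence $s>0$ and $s^2\ge b^2\|h\|^2/128$, which gives claim 1.

The bound on $b$ in claim 2 follows from (4) and (6). Also $\|h\|^2/(4\lambda)\le s\le\frac54t+\|h\|\|z-\bar x\|$. Thus $\|h\|\le4\lambda\|z-\bar x\|+\sqrt{5\lambda t}$, and (4) completes claim 2.

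For claim 3, (4) gives $\lambda\le\mu$. Since $z=2y-\bar x$, Assumption 4 and (6) give

$$\operatorname{dist}(z,\mathcal A)\le2\|y-x^+\|+2\operatorname{dist}(x^+,\mathcal A)+\operatorname{dist}(\bar x,\mathcal A)\le(2\sqrt2+2+1)b\le6b.\qquad∎$$

### A.4 Proof of Lemma 4

We first verify the invariant $f(\bar x)-f^*\le4t$. It holds initially by convexity. Step 3 of Query lowers $f(\bar x)$ by at least $t/4$. Every stored pair satisfies

$$\hat c_j(W^\top u)\le f(u)-f(\tilde x_j)\qquad(u\in\mathcal X).$$

Taking $u=x^*$ shows that step 1 of Algorithm 4 produces an error of at most $2t$ before $t$ is halved.

The initial choice of $\bar x$ also gives

$$4t\le\max_{u\in\mathcal X}\langle\nabla f(\bar x)-\nabla f(x_{\rm in}),\bar x-u\rangle\le\beta D^2\le LD^2.$$

Consequently, inside the loop,

$$\epsilon<4t\le LD^2,\qquad\beta\ge\epsilon/D^2,\qquad b\ge2\sqrt{\epsilon/L}.\tag{7}$$

Within a run, let $\rho$ be the distance from the anchor to its projection in step (d). After the anchor's own query, $\rho\ge b_a/12$.

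Suppose a later query triggers neither (b) nor (c). Then $\rho<9(b+b_a)\le27b$. The next projection lies in the previous polyhedron and is at distance at least $b/12$ from $z$. Therefore

$$\rho_{\rm new}^2\ge\rho^2+b^2/144\ge(1+324^{-2})\rho^2.\tag{8}$$

An anchor can be replaced only when $\rho<13.5\,b_a$. By (8), each anchor except the last serves $\mathcal O(1)$ queries.

If the run continues after step (e), then $\tilde c(\pi(u))\le-t$ for some $u\in\mathcal X$. By the choice of multipliers, $z$ is also the projection of $a$ onto $\{\tilde c\le-t\}$ within the slice. Thus

$$\rho\le\|\pi(u)-a\|\le D+\|a-a_1\|,$$

where $a_1\in\pi(\mathcal X)$ is the first anchor.

In particular, a run with a second query has first scale at most $12D$. Anchor scales at least halve at each replacement, so all anchors lie within $324D$ of $a_1$. Hence $\rho\le325D$ whenever the run continues. By (7) there are $\mathcal O(\ln(LD^2/\epsilon))$ anchors. By (8) the last one serves $\mathcal O(\ln(LD^2/\epsilon))$ queries.

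All queried points therefore satisfy $\|z-\bar x\|=\mathcal O(\sqrt{k+1}\,D)$. By Lemma 3, each listed $c$ has slope $\mathcal O(\sqrt{k+1}\,LD)$. It is also below $t/4$ at some point of $\mathcal X$. For $\xi'\in\mathcal B$ and $u\in\mathcal X$, the point $W\xi'+(I-WW^\top)u$ lies within $\sqrt k\,D$ of $u$. The bound on $\hat c_j$ follows. ∎

### A.5 Proof of Theorem 1

Correctness at termination follows from the invariant in A.4. Put $\Lambda'=\ln((k+1)NLD^2/\epsilon)$. By (7), $t$ takes $\mathcal O(\Lambda')$ values.

Let $\vartheta=\operatorname{vol}\mathcal K/\operatorname{vol}\mathcal B$ at the start of a run. Since step 1 did not apply, the minimax theorem provides $\xi_0\in\mathcal B$ with $\hat c_j(\xi_0)\le-2t$ for all $j$. With $M=C(k+1)LD^2$, Lemma 4 gives

$$\mathcal K\supseteq\xi_0+\frac t{M+2t}(\mathcal B-\xi_0).$$

Hence $\ln\vartheta\ge-\mathcal O(k\Lambda')$. Initially $\vartheta=1$, and between consecutive runs it changes in one of three ways.

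- If a column is appended, $\vartheta$ is unchanged. The new column is a unit vector orthogonal to $W$, since $z$ and $a$ lie in the same slice.
- If a cut is stored and $t$ stays the same, (CG1) shows that $\vartheta$ is multiplied by at most $1-1/e$.
- If $t$ decreases, the new set lies in $\{\xi'\in\mathcal B:\hat c_j(\xi')\le0\text{ for all old }j\}\subseteq\xi_0+2(\mathcal K-\xi_0)$. So $\vartheta$ is multiplied by at most $2^k$.

There are therefore $\mathcal O((k+1)\Lambda')$ runs. By Lemma 4, there are $\mathcal O((k+1)\Lambda'^2)$ queries.

It remains to count repeated blocks. Step 3 of Query applies at most $16$ times per value of $t$. By (4) and (7), $\beta$ doubles $\mathcal O(\Lambda')$ times. Since $S>\epsilon$, Lemma 2 shows that $J$ stops doubling once it exceeds a fixed polynomial in $NLD^2/\epsilon$. So $J$ also doubles $\mathcal O(\Lambda')$ times. Each pass through Block costs at most $2N+1$ FO calls. ∎

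## B Proof of Theorem 2

**Claim 1.** Let $N\ge256\sqrt\kappa$. Whenever step (b) appends a column, Lemma 3 gives

$$\operatorname{dist}(z-a,V)\le6(b+b_a)\le\tfrac23\|z-a\|.$$

By (3), $k\le2m$, and Theorem 1 gives the bound for fixed $N$.

In the parameter-free schedule, copy $i=1+\lceil\log_2\sqrt\kappa\rceil$ has $256\sqrt\kappa\le N<512\sqrt\kappa$. It finishes by time $\tau=\mathcal O(i^2(m+1)\sqrt\kappa\,\Lambda^2)$. By then, all copies together have made at most $2\tau$ FO calls. By Theorem 1, whichever copy finishes first returns an $\epsilon$-solution.

**Claim 2.** Every copy that has started has $N\le\tau$. Lemma 2 applies to it whether or not its $N$ is suitable. Together with (7), this keeps its budget at

$$J=\mathcal O\big(m+\kappa^2\tau\ln(\tau LD^2/\epsilon)\big).$$

The number of calls to Solve is at most $J+2$ times the number of FO calls, and each uses $\mathcal O(J^3)$ LMO calls. All other steps use $\mathcal O(1)$ LMO calls per block. The total is $\mathcal O(\tau J^4)$, which is polynomial in $m$, $\kappa$ and $\Lambda$.

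**Claim 3.** A restart copy is initialized like Algorithm 4. For $j=0,1,\dots$, it runs Block$(\bar x)$ with $J=N^6(j+1)$ and sets $\bar x=x^+$. It stops when the FW gap $\max_{u\in\mathcal X}\langle\nabla f(\bar x),\bar x-u\rangle$ is at most $\epsilon$, so its output is always an $\epsilon$-solution.

Schedule one such copy for each $N=2^{7+i}$ as before. This adds at most $2\tau$ FO calls and polynomially many LMO calls in $\tau$, which preserves claims 1 and 2.

Now let $m=0$, so that $\mathcal A=\{x^*\}$. Consider the first restart copy with $N\ge C\sqrt\kappa$. We show that its $j$th block starts with error at most $H_j=2^{-j}LD^2$. This holds for $j=0$ by A.4.

Assume it holds for $j$. The budget $J$ meets the requirement of Lemma 2 with $H=H_j$. Since $\lambda\le\mu/4$ by (4),

$$f(x^+)-f^*\le-c(x^*)\le\frac{H_j}{32}-\frac{\|h\|^2}{4\lambda}+\|h\|\|\bar x-x^*\|\le\frac{H_j}{32}+\lambda\|\bar x-x^*\|^2\le\frac{H_j}2.$$

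By smoothness along the FW direction, a point with error at most $H$ has FW gap at most $2H+\sqrt{2LD^2H}$. The copy therefore stops after $\mathcal O(\Lambda)$ blocks, including those repeated to double $\beta$. It uses $\mathcal O(\sqrt\kappa\,\Lambda)$ FO calls, and the schedule contributes the factor $\mathcal O(\ln^22\kappa)$. ∎

## C Growth on Norm Balls

The function $\Delta$ is affine and $\operatorname{dist}(\cdot,\mathcal A)^2$ is convex. It therefore suffices to check Assumption 5 on a set whose convex hull is $\mathcal X$.

### C.1 $n$-support, $\ell_1$ and $\ell_2$ norm balls

The $\ell_1$ and $\ell_2$ balls are the cases $n=1$ and $n=d$. Let $\mathcal A$ be the affine hull of the points $v_I=-Rg_I^*/G_n$ over tight $I$. These points differ only in tied coordinates, which gives the stated bounds on $m$.

Let $v$ be supported on $I$, with $|I|=n$ and $\|v\|\le R$. Then $\Delta(v)=\langle g^*,v\rangle+RG_n$. If $I$ is tight,

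$$\Delta(v)=\frac{G_n}R\big(R^2-\langle v_I,v\rangle\big)\ge\frac{G_n}{2R}\|v-v_I\|^2.$$

Otherwise $\Delta(v)\ge R\zeta$, while $\operatorname{dist}(v,\mathcal A)\le2R$. Since $\zeta\le G_n$, the constant $\mu=\zeta/(4R)$ works in both cases.

### C.2 Nuclear norm ball

Let $U_r$ and $V_r$ contain $r$ leading left and right singular vectors of $g^*$. Take $\mathcal A=\{U_rMV_r^\top:M\in\mathbb R^{r\times r}\}$.

For unit vectors $u$ and $v$, put $X=-Ruv^\top$ and $s=\|U_r^\top u\|\,\|V_r^\top v\|$. Cauchy–Schwarz gives $u^\top g^*v\le\sigma_1s+\sigma_{r+1}(1-s)$. Hence

$$\Delta(X)\ge R\zeta(1-s)\ge\frac\zeta{2R}\,R^2(1-s^2)=\frac\zeta{2R}\operatorname{dist}(X,\mathcal A)^2.$$

## D Proof of Theorem 3

We use the classical reduction to polynomials through a resisting oracle [23]. The spectrum has $m$ small outliers, as in [17].

By scaling, assume that $L=1$ and that $\mathcal X$ is the unit ball. Put $a=2/\kappa\le\frac12$ and $\eta=2\epsilon$. For small $c_0$,

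$$\sqrt\eta\le\frac a{128(m+1)^4}.\tag{9}$$

Let $s_j=16m^2\eta j^2$ for $1\le j\le m$, so that $s_j\le a/2$. Set $\Sigma=\{s_1,\dots,s_m\}\cup[a,1]$.

**A degree bound.** Suppose a polynomial $P$ of degree at most $k$ satisfies $P(0)=1$ and $sP(s)^2\le\eta$ on $\Sigma$. Then $|P(s_j)|\le1/(4m)$. The Lagrange basis polynomials for the nodes $s_j$ have absolute value at zero equal to

$$\prod_{i\ne j}\frac{i^2}{|i^2-j^2|}=\frac{2(m!)^2}{(m-j)!\,(m+j)!}\le2.$$

The interpolant $\tilde P$ of $P$ at these nodes therefore satisfies $|\tilde P(0)|\le\frac12$. When $m=0$, take $\tilde P=0$. Hermite's remainder formula reads

$$P(0)-\tilde P(0)=\frac1{2\pi\mathrm i}\oint_{|z|=a}\frac{P(z)}z\prod_{j=1}^m\frac{s_j}{s_j-z}\,dz.$$

On $[a,1]$ we have $|P|\le\sqrt{\eta/a}$. The circle $|z|=a$ lies in the closed region bounded by the ellipse with foci $a,1$ and major axis $1+3a$. Since $\frac{1+3a}{1-a}\le\cosh(4\sqrt a)$, Bernstein's ellipse inequality gives $|P(z)|\le\sqrt{\eta/a}\,e^{4k\sqrt a}$ on the circle. By (9), the product in the integrand has modulus at most $\eta^{m/2}$, and $\sqrt{\eta/a}\le\frac12\eta^{1/4}$. Thus $1\le e^{4k\sqrt a}\eta^{m/2+1/4}$, so

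$$k\ge\frac{(m+1)\ln(1/\eta)}{16\sqrt a}.\tag{10}$$

**A hard quadratic.** Take any $k$ that violates (10). Every $P$ of degree at most $k$ with $P(0)=1$ then has $\max_\Sigma sP(s)^2>\eta$, and the minimum over such $P$ is attained. By the minimax theorem, a single probability measure $\nu$ on $\Sigma$ satisfies $\int sP(s)^2\,d\nu>\eta$ for all such $P$. Only finitely many moments of $\nu$ matter, so by Carathéodory's theorem we may take its support to be finite.

Let $M$ be the diagonal matrix of the support points, and let $w^*$ list the square roots of their masses. Then $\|w^*\|=1$. Set

$$F(w)=\tfrac12(w-w^*)^\top M(w-w^*).$$

Pass to the Lanczos basis generated by $Mw^*$. In this basis $M$ is tridiagonal, and $Mw^*$ is a multiple of the first basis vector. If $w$ is supported on the first $k$ coordinates, then $w^*-w=P(M)w^*$ for some $P$ as above. Hence $F(w)>\eta/2=\epsilon$.

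**Hiding the basis.** In a sufficiently high dimension, let $U$ have orthonormal columns, and define

$$f(x)=F(U^\top x)+\tfrac a2\big(\|x\|^2-\|U^\top x\|^2\big).$$

This function is convex and $1$-smooth, with minimum $0$ at $x^*=Uw^*\in\mathcal X$. At most $m$ eigenvalues of its Hessian lie below $a$. So Assumption 4 holds with $\mu=a/2=1/\kappa$.

Choose the $j$th column of $U$ orthogonal to the first $j$ query points. Treat the output as query $k+1$, and choose all later columns orthogonal to every query. This construction is consistent: by tridiagonality, the value and gradient at query $j$ involve only the first $j$ columns.

The output $x$ then has $U^\top x$ supported on the first $k$ coordinates, so $f(x)>\epsilon$. The bound in the theorem follows from (10).

Finally, for $m=0$, replace $f$ by the convex function $\tilde f=f-\frac a2\|\cdot\|^2$. On the unit ball,

$$\tilde f(x)-\tilde f(x^*)=f(x)+\tfrac a2(1-\|x\|^2)\ge f(x),$$

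and $\|\nabla\tilde f(x^*)\|=a$. The same bound therefore holds with an active constraint and $LD/G=\kappa$. This special case parallels the trust-region lower bound of [24]. ∎
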